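\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VAR}{\mathrm{VaR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Sharp estimation of the expected shortfall]{Estimating the expected shortfall at the central limit scale: irregular quantiles cost exactly a factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the expected shortfall of a loss from $N$ i.i.d.\ observations, measuring the error against the central limit standard deviation $\sigma$ of that same loss.
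For an $L$-Lipschitz quantile function, Bartl and Eckstein obtained the error $\eps\sigma+10L\eps^2$ with failure probability $\exp(-N\eps^2/700)$.
We construct an estimator with failure probability at most $(4+N\eps^2)\exp(-N\eps^2/2)$ whose error is at most $(2+o(1))\eps\sigma$, as $\eps\to0$, for every loss with finite $\sigma$. No regularity and no second order term are needed.
When the quantile function is Lipschitz, the error of the same estimator is at most $(1+o(1))(\eps\sigma+2L\eps^2)$.
Both leading constants are optimal, and we determine the best possible error exponent for every multiple of $\sigma$.
The estimator requires no knowledge of $\sigma$ or $L$, and it has an adversarially robust version.
\end{abstract}

\maketitle

\section{Introduction}

The capital held against a financial loss $X$ is commonly determined by its \emph{expected shortfall}. At the level $\alpha\in(0,\frac12]$, this is
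\[
\ES_\alpha(X):=\frac1\alpha\int_{1-\alpha}^1\VAR_u(X)\,du,
\qquad \VAR_u(X):=\inf\{t:\P(X\le t)\ge u\}.
\]
We want to estimate it from independent copies $X_1,\dots,X_N$ of $X$.
Our only standing assumption is that $\E[X_+^2]<\infty$, or equivalently that
\[
\sigma^2:=\frac1{\alpha^2}\Var\big[(X-\VAR_{1-\alpha}(X))_+\big]
\]
is finite. By Hoeffding's covariance formula, this is the quantity denoted by $\sigma^2_{\ES_\alpha(X)}$ in \cite{BE}.

\subsection{The plug-in and the block estimator}

If $u\mapsto\VAR_u(X)$ is continuous at $1-\alpha$, the plug-in estimator is asymptotically normal with variance $\sigma^2/N$, see \cite{BJPZ}.
The natural benchmark is therefore an error of $\eps\sigma$ with a failure probability of about $\exp(-N\eps^2/2)$.
Bartl and Eckstein showed that the plug-in estimator is far from this benchmark for heavy-tailed losses. They proposed an estimator $\widehat B_N$ which clips it between two quantiles of blockwise estimates.

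\begin{theorem}[{\cite[Theorem 1.4 and Remark 1.5]{BE}}]\label{thm:BE}
Let $\alpha<\frac12$, $\eps<\frac16\sqrt\alpha$ and $N\eps^2\ge140$. If $u\mapsto\VAR_u(X)$ is $L$-Lipschitz on $[1-2\alpha,1-\frac\alpha2]$, then
\[
\P\big(|\widehat B_N-\ES_\alpha(X)|>\eps\sigma+10L\eps^2\big)\le\exp(-N\eps^2/700).
\]
\end{theorem}

Two questions remain. The first is whether the Gaussian exponent $\frac12$ can replace $\frac1{700}$.

The second concerns $L$. Suppose that a position loses nothing unless a default occurs, in which case it loses a Pareto distributed amount. If the default probability lies in $(\frac\alpha2,2\alpha)$, then $L=\infty$ and Theorem \ref{thm:BE} gives no information.
In \cite{BE}, the Lipschitz assumption and the term $L\eps^2$ are regarded as necessary. However, the lower bound for that term, \cite[Proposition 3.4]{BE}, concerns only the plug-in estimator. We shall see that it does not extend to all estimators.

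\subsection{An estimator with sharp constants}

Write $\kl(a,c):=a\log\frac ac+(1-a)\log\frac{1-a}{1-c}$. Throughout, we assume that
\[
0<\eps<\eps_\alpha:=\sqrt{2\log\tfrac1{1-\alpha}}.
\]
There are then unique numbers $0<p<b<\alpha$ with
\begin{equation}\label{eq:bp}
\kl(b,\alpha)=\kl(b,p)=\frac{\eps^2}2 .
\end{equation}
Set
\begin{equation}\label{eq:r.tau}
r:=\frac{\alpha-p}{\sqrt{p(1-p)}},\qquad
\tau:=\min\Big\{r,\ \frac{\eps}{\sqrt{1-\eps^2/\alpha}}\Big\},
\end{equation}
with $\tau:=r$ if $\eps^2\ge\alpha$. For $\eps$ much smaller than $\sqrt\alpha$ we have $r\approx2\eps$ and $\tau\approx\eps$.

\begin{definition}\label{def:estimator}
A \emph{scenario} consists of an integer $1\le j\le N$, atoms $y_0,\dots,y_j\in\R$, and weights $w_0\ge0$, $w_1,\dots,w_j>0$ that sum to one.
Let $\mu$ and $v^2$ be the mean and the variance of $\sum_{i=0}^jw_i\delta_{y_i}$, and let $t:=\min_{0\le i\le j}y_i$.
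The \emph{cost} and the \emph{value} of the scenario are
\[
C:=N\,\kl\Big(\frac jN,\alpha\Big)-\sum_{i=1}^j\log(jw_i),
\qquad
V:=\mu-\tau\sqrt{\frac{v^2+(1-\alpha)(\mu-t)^2}{\alpha}} .
\]
The scenario is \emph{admissible} if $C\le N\eps^2/2$.
Define $\widehat S_N$ as the supremum of $V$ over all admissible scenarios in which $y_1\ge\dots\ge y_j$ are the $j$ largest observations and $y_0$ is arbitrary. If there are none, put $\widehat S_N:=0$.
\end{definition}

The cost does not involve the data, and the value is continuous in them, so $\widehat S_N$ is measurable. It is finite by Remark \ref{rem:finite}. Here is our main result.

\begin{theorem}\label{thm:main}
Let $N\ge1$ and $0<\eps<\eps_\alpha$, let $X$ be any loss with $\sigma<\infty$, and put $\Delta:=\VAR_{1-p}(X)-\VAR_{1-\alpha}(X)$.
With probability at least $1-(4+N\eps^2)\exp(-N\eps^2/2)$,
\begin{equation}\label{eq:main}
-\tau\sigma\ \le\ \widehat S_N-\ES_\alpha(X)\ \le\ \min\Big\{r\sigma,\ \tau\sigma+\frac{\tau\Delta}{\sqrt\alpha}\Big\}.
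\end{equation}
\end{theorem}

\begin{corollary}\label{cor:explicit}
Let $\eps\le\frac14\sqrt\alpha$. With probability at least $1-(4+N\eps^2)\exp(-N\eps^2/2)$, the following hold.
\begin{enumerate}
\item[(i)] Without any further assumption,
\[
-\Big(1+\frac{\eps^2}\alpha\Big)\eps\sigma\le\widehat S_N-\ES_\alpha(X)\le2\Big(1+\frac{2\eps}{\sqrt\alpha}\Big)\eps\sigma .
\]
\item[(ii)] If $u\mapsto\VAR_u(X)$ is $L$-Lipschitz on $[1-\alpha,1-\frac\alpha2]$, then
\[
|\widehat S_N-\ES_\alpha(X)|\le\Big(1+\frac{\eps^2}\alpha\Big)\big(\eps\sigma+2L\eps^2\big).
\]
\end{enumerate}
\end{corollary}

For a direct comparison, take $\eps$ and $N$ as in Theorem \ref{thm:BE} and run our estimator with $\frac25\eps$. Part (i) then gives, for every $X$,
\[
\P\big(|\widehat S_N-\ES_\alpha(X)|>\eps\sigma\big)\le\exp(-N\eps^2/20).
\]
Thus the Lipschitz assumption and the term $10L\eps^2$ can both be deleted.

In terms of the failure probability $\delta$, the error is at most
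\[
(2\sqrt2+o(1))\,\sigma\sqrt{\frac{\log(1/\delta)}N}
\qquad\text{as }\delta\to0\text{ and }\frac{\log(1/\delta)}{\alpha N}\to0,
\]
uniformly in $X$ and $\alpha$.
For fixed $\alpha$ and a fixed $X$ with $\sigma>0$, the constant $2\sqrt2$ improves to the Gaussian constant $\sqrt2$ under the continuity assumption of the central limit theorem alone, because then $\Delta\to0$.

These results are sharp. Theorem \ref{thm:main} and Proposition \ref{prop:exponent} show that, with the infimum over all estimators,
\begin{equation}\label{eq:minimax}
\tfrac18\,e^{-N\eps^2/2-2\sqrt N\eps}
\le\inf_{\widehat R_N}\sup_X\P\big(|\widehat R_N-\ES_\alpha(X)|>r\sigma\big)
\le(4+N\eps^2)\,e^{-N\eps^2/2}.
\end{equation}
As $\eps$ increases from $0$ to $\eps_\alpha$, the number $r$ increases from $0$ to $\infty$. Hence \eqref{eq:minimax} identifies the optimal exponent for every level $\alpha\le\frac12$ and every multiple of $\sigma$.
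Since $r\ge2\eps$, the factor $2$ in (i) cannot be lowered.
Proposition \ref{prop:tradeoff} shows that the leading factor $1$ in (ii) cannot be lowered either, and that a term of order $L\eps^2$ is unavoidable as soon as one asks for a leading factor below $2$.

\begin{remark}
Let us explain the construction informally. A scenario is a candidate for the law of $X$ on its worst $\alpha$-fraction of outcomes, and $y_0$ stands for a loss that has not been observed.
The cost is the negative logarithm of an empirical likelihood ratio. The value is the candidate's expected shortfall minus $\tau$ times its own $\sigma$.
Among plausible candidates, the estimator therefore favours those with small $\sigma$, which are the ones that tolerate the least error.

The factor $2$ is visible for Bernoulli losses. If the success probability is slightly above $\alpha$, then $\ES_\alpha(X)=1$ and $\sigma=0$. One therefore has to answer $1$ whenever the observed frequency exceeds $b\approx\alpha-\eps\sqrt{\alpha(1-\alpha)}$.
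Such frequencies are still plausible for the success probability $p\approx\alpha-2\eps\sqrt{\alpha(1-\alpha)}$.
\end{remark}

\subsection{Adversarial robustness}

Suppose that an adversary who has seen the sample replaces at most $k$ observations, where $1\le k<N$.
Define $\widehat S_{N,k}$ as in Definition \ref{def:estimator}, with the same cost, except that $y_i$ is now the $(i+k)$-th largest of the reported values for $1\le i\le j\le N-k$.

\begin{theorem}\label{thm:adversarial}
In the setting of Theorem \ref{thm:main}, the estimator $\widehat S_{N,k}$ satisfies \eqref{eq:main} with probability at least
\[
1-(4+N\eps^2)\exp\Big(-\frac{N\eps^2}2+\omega\Big),
\qquad
\omega:=2k\Big(2+\log\Big(2+\frac{N\eps^2}{2k}\Big)\Big).
\]
\end{theorem}

If $k=o(N\eps^2)$, then $\omega=o(N\eps^2)$ and both sharp constants are retained.
For $k\le N\eps^2/140$, the range treated in \cite[Theorem 1.8]{BE}, we have $\omega\le N\eps^2/10$. The exponent is then at least $\frac25N\eps^2$, compared with $\frac1{2800}N\eps^2$ there.

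\subsection{Related literature}

The closest work is \cite{BE}, from which we take the problem and the use of Bernoulli laws in lower bounds.
Other finite sample results for heavy-tailed losses rely on truncation \cite{PJK}, on robust means above an estimated quantile \cite{HH}, or on medians of means for contaminated or dependent data \cite{LT,MMAR}.
Their guarantees involve a moment of the whole loss or regularity constants of its distribution.
Bounds that are optimal over a moment class do not imply ours, since $\sigma$ is at most $\sqrt{\Var[X]}/\alpha$ and may be arbitrarily smaller.
We are not aware of an earlier sub-Gaussian bound in terms of $\sigma$ alone, or of an earlier appearance of the factor $2$.

For the mean, the constant $\sqrt2$ is due to Catoni \cite{Cat} for known variance and to Lee and Valiant \cite{LV} for unknown variance. Van Parys and Zwart \cite{PZ} found the exact error exponent over known moment classes.

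Several of our tools come from elsewhere.
The cost is Owen's empirical likelihood \cite{Owen}, which has been used for confidence intervals for the expected shortfall in \cite{AKJ,DGN}. Kitamura and Otsu \cite{KO} derived point estimators with optimal large deviations from empirical likelihood regions.
Lemma \ref{lem:weights} combines the duality of Honda and Takemura \cite{HT} with a recent inequality of Ming, Ramdas, Shen, Wang and Waudby-Smith \cite{MRSWW}.
The comparison of two means through the Hellinger affinity in Lemmas \ref{lem:regular} and \ref{lem:irregular} is a variant of an inequality of Nishiyama \cite{Nis}.
The lower bounds use Le Cam's two-point method and the change of measure underlying Chernoff's theorem \cite{Che}.

\subsection{Extensions}

We do not treat the mixing sequences considered in \cite{BE}, and we do not determine the subexponential factor in \eqref{eq:minimax}.
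Our estimator is also harder to compute than $\widehat B_N$, and we have not tested it numerically.
The proof does show that Theorem \ref{thm:main} remains valid if the supremum is restricted to weights for which $1/w_i$, $1\le i\le j$, is an affine function of $(y_i-y_0)^2$. This leaves three real parameters for each $j$.

\subsection{Structure of the paper}

Theorem \ref{thm:main}, Corollary \ref{cor:explicit} and Theorem \ref{thm:adversarial} are proved in Section \ref{sec:proofs}. The lower bounds follow in Section \ref{sec:optimality}.

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:adversarial}}\label{sec:proofs}

Let $Y_1\ge\dots\ge Y_N$ be the ordered, unmodified sample. We abbreviate
\[
\kappa:=\frac{\eps^2}2,\qquad q:=\VAR_{1-\alpha}(X),\qquad m:=\E[(X-q)_+],\qquad s:=\alpha\sigma .
\]
Thus $(X-q)_+$ has mean $m$ and variance $s^2$, and $\ES_\alpha(X)=q+m/\alpha$.

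Every scenario satisfies $-\sum_{i=1}^j\log(jw_i)\ge0$, by the AM--GM inequality.
As $\kl(1,\alpha)\ge\kl(0,\alpha)>\kappa$, admissibility forces
\begin{equation}\label{eq:j}
\kl(j/N,\alpha)\le\kappa\qquad\text{and}\qquad Nb\le j<N .
\end{equation}
We complete a scenario with $j<N$ to a probability vector $(R_i)_{i=0}^N$ with associated values $(h_i)_{i=0}^N$ by setting
\[
(R_i,h_i):=(\alpha w_i,\ y_i-q)\ \text{ for }0\le i\le j,
\qquad
(R_i,h_i):=\Big(\frac{1-\alpha}{N-j},\ 0\Big)\ \text{ for }i>j .
\]
Its cost can then be written as
\begin{equation}\label{eq:cost}
C=-\sum_{i=1}^N\log(NR_i).
\end{equation}
Put $\Sigma(z):=\sqrt{(v^2+(1-\alpha)(\mu-z)^2)/\alpha}$, so that $V=\mu-\tau\Sigma(t)$.
The mean and the standard deviation of $h$ under $R$ are
\begin{equation}\label{eq:primes}
m':=\alpha(\mu-q)\qquad\text{and}\qquad s':=\alpha\Sigma(q).
\end{equation}

After three preliminary lemmas, we construct one admissible scenario whose value is large enough. We then show that no admissible scenario has too large a value.

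\subsection{Preliminaries}

The first lemma is contained in \cite[Theorems 3.3 and 4.8]{MRSWW}. We include the short argument, following that paper for the tail bound.

\begin{lemma}\label{lem:weights}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and non-negative with finite mean $M$.
There are random weights $u_1,\dots,u_n>0$ such that $\sum_iu_i\le1$ and $\sum_iu_i\xi_i\le M$ almost surely, and
\[
\P\Big(-\sum_{i=1}^n\log(nu_i)>z\Big)\le e^{-z}\qquad\text{for all }z\ge0 .
\]
\end{lemma}

\begin{proof}
If $M=0$, take $u_i=1/n$. Otherwise we may assume that $M=1$.
Let $\lambda$ be the smallest maximizer of $\Pi(\lambda):=\prod_i(1-\lambda+\lambda\xi_i)$ on $[0,1]$.
All factors are positive there, since $\Pi(0)=1$. Put $u_i:=1/(n(1-\lambda+\lambda\xi_i))$.
The first order condition for $\log\Pi$ says that $\sum_iu_i(1-\lambda'+\lambda'\xi_i)\le1$ for all $\lambda'\in[0,1]$. The choices $\lambda'=0$ and $\lambda'=1$ give the two constraints.

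It remains to show that $\P(\max\Pi>e^z)\le e^{-z}$.
Let $A_l$ be the average of $\prod_{i\in I}\xi_i$ over all sets $I$ of size $l$, with $A_0=1$. Then
\[
\Pi(\lambda)=\sum_{l=0}^n\binom nl\lambda^l(1-\lambda)^{n-l}A_l\le\max_lA_l .
\]
For $l<n$, let $A_l^{(i)}$ be the same average over the sets that do not contain $i$. We have
\[
A_{l+1}-A_l=\frac1n\sum_{i=1}^n(\xi_i-1)A_l^{(i)} .
\]
Let $\nu$ be the first $l$ with $A_l>e^z$, and $\nu:=n$ if there is none.
The indicator of $\{\nu>l\}$ is non-increasing in $\xi_i$. Given the other variables, its covariance with $\xi_i$ is therefore non-positive.
Hence $\E[(A_{l+1}-A_l)1_{\{\nu>l\}}]\le0$. Summing over $l$ gives $\E[A_\nu]\le1$, and Markov's inequality finishes the proof.
\end{proof}

Set $\ell(y):=\log\frac y{1-y}$, $\ell_1:=\ell(b)-\ell(p)$ and $\ell_2:=\ell(\alpha)-\ell(b)$.

\begin{lemma}\label{lem:elementary}
We have
\[
\alpha-p\le2\eps\sqrt\alpha,\qquad 2\eps\le r\le2\eps\sqrt{\frac\alpha p},\qquad \ell_2\le\frac\eps{\sqrt{b(1-b)}}\le\ell_1 .
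\]
\end{lemma}

\begin{proof}
The number $\kl(b,c)$ is the integral of $|y-b|/(y(1-y))$ over the interval between $b$ and $c$, and $y(1-y)$ increases on $[p,\alpha]$.
By \eqref{eq:bp}, both $\alpha-b$ and $b-p$ therefore lie between $\eps\sqrt{p(1-p)}$ and $\eps\sqrt{\alpha(1-\alpha)}$. This yields the first two claims.

Next, $b(1-b)\ell'(y)$ is at least $1$ on $[p,b]$ and at most $1$ on $[b,\alpha]$. Consequently
\[
\kappa=\int_p^b(\ell(y)-\ell(p))\,dy\le\frac{b(1-b)\ell_1^2}2,
\qquad
\kappa=\int_b^\alpha(\ell(\alpha)-\ell(y))\,dy\ge\frac{b(1-b)\ell_2^2}2 .\qedhere
\]
\end{proof}

The next inequality is the reason why Bernoulli losses are the hardest ones. Its first part is an equality for $(\beta,u)=(b,p)$.

\begin{lemma}\label{lem:scalar}
Let $\beta,u\in(0,1)$ satisfy $\kl(\beta,\alpha)\le\kappa$ and $\kl(\beta,u)\le\kappa$. Put
\[
G:=\frac{2\kappa-\kl(\beta,\alpha)-\kl(\beta,u)}\beta\ge0,\qquad u':=\min\{u,\alpha\}.
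\]
Then
\[
\text{\rm(a)}\quad\frac{(1-\alpha)^2}{1-u'}+\frac{\alpha^2}{u'}e^G\le1+r^2,
\qquad\qquad
\text{\rm(b)}\quad e^G\le1+\frac{\tau^2}\alpha .
\]
\end{lemma}

\begin{proof}
\emph{Step 1:} We bound $G$ in terms of $u$ alone.
Replacing $(\beta,u)$ by $(\min\{\beta,\alpha\},u')$ increases neither of the two divergences, so it does not decrease $G$. We may thus assume that $\beta,u\le\alpha$.
Then $\beta\ge b$. Also $u\ge p$, since otherwise $\kl(\beta,u)>\kl(b,p)=\kappa$.

The convex function $\kl(\cdot,p)+\kl(\cdot,\alpha)$ equals $2\kappa$ at $b$. Its derivative there is $\ell_1-\ell_2$, which is non-negative by Lemma \ref{lem:elementary}.
Hence $2\kappa-\kl(\beta,\alpha)\le\kl(\beta,p)$. With $y:=\frac{1-u}{1-p}\le1$, it follows that
\[
G\le\frac{\kl(\beta,p)-\kl(\beta,u)}\beta
=\log\frac up+\frac{1-\beta}\beta\log y
\le\log\frac up+\frac{1-\alpha}\alpha\log y .
\]

\emph{Step 2:} By Step 1, the left side of (a) is at most
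\[
H(y):=\frac{(1-\alpha)^2}{(1-p)y}+\frac{\alpha^2}p\,y^{(1-\alpha)/\alpha},
\qquad\text{where }y_*:=\frac{1-\alpha}{1-p}\le y\le1 .
\]
The inequality $H'(y)\ge0$ is equivalent to $y^{1/\alpha}\ge py_*/\alpha$.
At $y=y_*$ this reads $\kl(\alpha,p)\ge0$, so it holds on all of $[y_*,1]$.
Therefore $H(y)\le H(1)=1+r^2$, which is (a).

\emph{Step 3:} We check (b) for the two possible values of $\tau$.
Since $\frac{(1-\alpha)^2}{1-u}+\frac{\alpha^2}u\ge1$ and $u\le\alpha$, part (a) gives $\alpha(e^G-1)\le r^2$.
Moreover, by concavity of the logarithm,
\[
\eps^2\ge\kl(\beta,\alpha)+\beta G\ge-\log(1-\alpha+\alpha e^{-G})\ge\alpha(1-e^{-G}).
\]
If $\eps^2<\alpha$, this means that $\alpha(e^G-1)\le\eps^2/(1-\eps^2/\alpha)$.
\end{proof}

Taking $\beta=u=\alpha$ in (b) gives $e^{2\kappa/\alpha}\le1+\tau^2/\alpha\le(1+\tau^2)^{1/\alpha}$. Hence
\begin{equation}\label{eq:kappa.tau}
e^{2\kappa}\le1+\tau^2 .
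\end{equation}

\subsection{Underestimation}

Enlarging the probability space if necessary, write $X_i=\VAR_{U_i}(X)$ with independent uniform variables $U_i$.
Let $J:=\{i:U_i>1-\alpha\}$ and $K:=|J|$.
The values $(X_i)_{i\in J}$ are a rearrangement of $Y_1,\dots,Y_K$, and all of them are at least $q$.
Given $J$, they are independent copies of a variable $X^*$ whose law is that of $X_1$ given $U_1>1-\alpha$. Put
\[
y^*:=q+m+\frac s\tau,\qquad M:=\E[(X^*-y^*)^2].
\]

\begin{lemma}\label{lem:value}
Suppose that a scenario has $j<N$, $y_0=y^*$, $y_1,\dots,y_j\ge q$ and $\sum_iw_i(y_i-y^*)^2\le M$. Then $V\ge\ES_\alpha(X)-\tau\sigma$.
\end{lemma}

\begin{proof}
The law of $(X-q)_+$ is the mixture of the law of $X^*-q$ and $\delta_0$, with weights $\alpha$ and $1-\alpha$. Hence
\begin{align*}
s'^2+\Big(m+\frac s\tau-m'\Big)^2
&=\sum_{i=0}^NR_i\Big(h_i-m-\frac s\tau\Big)^2
\le\alpha M+(1-\alpha)\Big(m+\frac s\tau\Big)^2\\
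&=\E\Big[\Big((X-q)_+-m-\frac s\tau\Big)^2\Big]=s^2(1+\tau^{-2}).
\end{align*}
The Cauchy--Schwarz inequality gives $\tau s'+(m+s/\tau-m')\le s(\tau+1/\tau)$, that is, $m'-\tau s'\ge m-\tau s$.
As $q\le t\le\mu$, we have $\Sigma(t)\le\Sigma(q)$. By \eqref{eq:primes},
\[
V\ge q+\frac{m'-\tau s'}\alpha\ge\ES_\alpha(X)-\tau\sigma .\qedhere
\]
\end{proof}

Apply Lemma \ref{lem:weights}, conditionally on $J$, to $((X_i-y^*)^2)_{i\in J}$. After reordering, we obtain weights $w_1^*,\dots,w_K^*>0$ with
\begin{equation}\label{eq:wstar}
\sum_{i=1}^Kw_i^*\le1\qquad\text{and}\qquad\sum_{i=1}^Kw_i^*(Y_i-y^*)^2\le M .
\end{equation}
Let $C^*:=N\kl(K/N,\alpha)-\sum_{i=1}^K\log(Kw_i^*)$, where the sum is empty if $K=0$.

\begin{lemma}\label{lem:cost}
For every $z\ge0$ we have $\P(C^*>z)\le(1+2z)e^{-z}$.
\end{lemma}

\begin{proof}
Since $K$ is binomial with parameters $N$ and $\alpha$, Chernoff's bound shows that $W:=N\kl(K/N,\alpha)$ satisfies $\P(W>y)\le2e^{-y}$.
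Conditioning on $J$ and using Lemma \ref{lem:weights},
\[
\P(C^*>z)\le\E\big[\min\{1,e^{W-z}\}\big]
=e^{-z}\Big(1+\int_0^ze^y\,\P(W>y)\,dy\Big)\le(1+2z)e^{-z}.\qedhere
\]
\end{proof}

\subsection{Overestimation}

For $\theta\in\{\tau,r\}$, consider the non-decreasing function
\[
g_\theta(y):=\big(s+\theta((y-q)_+-m)\big)_+ .
\]
Its minimum is $\gamma_\theta:=(s-\theta m)_+$, and $\E[g_\theta(X)^2]\le s^2(1+\theta^2)$.
Apply Lemma \ref{lem:weights} to $\xi_i=g_\theta(X_i)^2-\gamma_\theta^2$.
On an event $\mathcal A_\theta$ of probability at least $1-e^{-N\kappa}$, we obtain $u_1,\dots,u_N>0$ with $\sum_iu_i\le1$ and
\begin{equation}\label{eq:u}
-\sum_{i=1}^N\log(Nu_i)\le N\kappa,
\qquad
\gamma_\theta^2+\sum_{i=1}^Nu_i\big(g_\theta(Y_i)^2-\gamma_\theta^2\big)\le s^2(1+\theta^2).
\end{equation}
Call a scenario \emph{dominated} if $y_i\le Y_i$ for $1\le i\le j$.

\begin{lemma}\label{lem:regular}
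On $\mathcal A_\tau$, every admissible dominated scenario satisfies
\[
V\le\ES_\alpha(X)+\tau\sigma+\frac{\tau(t-q)_+}{\sqrt\alpha}.
\]
\end{lemma}

\begin{proof}
If $\mu\le\ES_\alpha(X)$ there is nothing to prove. Assume therefore that $\mu>\ES_\alpha(X)$, so that $\mu>q$ and $m'>m$.
The AM--GM inequality, together with \eqref{eq:cost}, \eqref{eq:u} and \eqref{eq:kappa.tau}, gives
\[
\sum_{i=1}^N\sqrt{u_iR_i}\ge e^{-\kappa}\ge(1+\tau^2)^{-1/2}.
\]
For $1\le i\le N$ we have $h_i\le(Y_i-q)_+$, and therefore
\[
s+s'+\tau(m'-m)\le g_\tau(Y_i)+\big(s'-\tau(h_i-m')\big).
\]
Multiply by $\sqrt{u_iR_i}$ and sum over $i$. By the Cauchy--Schwarz inequality and \eqref{eq:u},
\begin{align*}
\frac{s+s'+\tau(m'-m)}{\sqrt{1+\tau^2}}
&\le\Big(\sum_{i=1}^Nu_ig_\tau(Y_i)^2\Big)^{1/2}+\Big(\sum_{i=0}^NR_i\big(s'-\tau(h_i-m')\big)^2\Big)^{1/2}\\
&\le(s+s')\sqrt{1+\tau^2}.
\end{align*}
Thus $m'-\tau s'\le m+\tau s$. By \eqref{eq:primes}, this says that $\mu-\tau\Sigma(q)\le\ES_\alpha(X)+\tau\sigma$.
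Finally, $0<\mu-q\le(\mu-t)+(t-q)_+$, so the triangle inequality in $\R^2$ gives $\Sigma(q)\le\Sigma(t)+(t-q)_+/\sqrt\alpha$.
\end{proof}

\begin{lemma}\label{lem:irregular}
On $\mathcal A_r$, every admissible dominated scenario satisfies $V\le\ES_\alpha(X)+r\sigma$.
\end{lemma}

\begin{proof}
\emph{Step 1:} This time we compare the two sets of weights only on the first $j$ indices.
Put $\beta:=j/N$ and $u:=\sum_{i=1}^ju_i$; both lie in $(0,1)$ by \eqref{eq:j}. Let $\bar u_0:=0$ and $\bar u_i:=u_i/u$ for $1\le i\le j$.
Applying the AM--GM inequality to $u_{j+1},\dots,u_N$ in \eqref{eq:u} yields
\[
N\kl(\beta,u)-\sum_{i=1}^j\log(j\bar u_i)\le N\kappa .
\]
In particular $\kl(\beta,u)\le\kappa$, so Lemma \ref{lem:scalar} applies; let $G$ and $u'$ be as defined there.
Adding the inequality $C\le N\kappa$ and using AM--GM once more, we find that
\begin{equation}\label{eq:affinity}
\rho:=\sum_{i=1}^j\sqrt{\bar u_iw_i}
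\ge\exp\Big(\frac1{2j}\sum_{i=1}^j\big(\log(j\bar u_i)+\log(jw_i)\big)\Big)\ge e^{-G/2}.
\end{equation}

\emph{Step 2:} Since $\sum_{i=0}^j(\sqrt{\bar u_i}-\rho\sqrt{w_i})^2=1-\rho^2$, the Cauchy--Schwarz inequality gives
\[
\sum_{i=1}^j\sqrt{\bar u_iw_i}\,y_i
=\rho\mu+\sum_{i=0}^j\big(\sqrt{\bar u_i}-\rho\sqrt{w_i}\big)\sqrt{w_i}\,(y_i-\mu)
\ge\rho\mu-v\sqrt{1-\rho^2}.
\]
By \eqref{eq:affinity} and Lemma \ref{lem:scalar}(b), we have $\sqrt{1-\rho^2}\le\rho\tau/\sqrt\alpha$. Hence
\begin{equation}\label{eq:average}
V\le\mu-\frac{\tau v}{\sqrt\alpha}\le\frac1\rho\sum_{i=1}^j\sqrt{\bar u_iw_i}\,y_i .
\end{equation}
The right side is a convex combination of $y_1,\dots,y_j$, and $s+r(y_i-q-m)\le g_r(Y_i)$ for $1\le i\le j$.
With $Q:=(\sum_{i=1}^j\bar u_ig_r(Y_i)^2)^{1/2}$, another application of Cauchy--Schwarz shows that
\begin{equation}\label{eq:Q}
s+r(V-q-m)\le Q/\rho .
\end{equation}

\emph{Step 3:} As $g_r\ge\gamma_r$ and $u'\le u$, the second part of \eqref{eq:u} implies
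\[
(1-u')\gamma_r^2+u'Q^2\le\gamma_r^2+u(Q^2-\gamma_r^2)\le s^2(1+r^2).
\]
We combine this with \eqref{eq:Q}, the inequality $s-rm\le\gamma_r$, \eqref{eq:affinity} and Lemma \ref{lem:scalar}(a):
\begin{align*}
s-rm+r\alpha(V-q)&\le(1-\alpha)\gamma_r+\frac{\alpha Q}\rho\\
&\le\Big(\frac{(1-\alpha)^2}{1-u'}+\frac{\alpha^2}{u'\rho^2}\Big)^{1/2}\big((1-u')\gamma_r^2+u'Q^2\big)^{1/2}
\le s(1+r^2).
\end{align*}
Rearranging gives $V\le q+(m+rs)/\alpha=\ES_\alpha(X)+r\sigma$.
\end{proof}

\begin{remark}\label{rem:finite}
The derivation of \eqref{eq:average} uses only the first inequality in \eqref{eq:u}, which always holds for $u_i=1/N$. Every admissible scenario therefore satisfies $V\le\max_{1\le i\le j}y_i$, and our estimators are finite for all data.
\end{remark}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $C^*\le N\kappa$. Then $\kl(K/N,\alpha)\le\kappa$, so $1\le K<N$.
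Put the weights $w_i^*$ on $Y_1,\dots,Y_K$ and the remaining mass on $y_0=y^*$. This scenario has cost $C^*$ and is therefore admissible.
By \eqref{eq:wstar} and Lemma \ref{lem:value}, $\widehat S_N\ge\ES_\alpha(X)-\tau\sigma$.

Let $\mathcal B$ be the event that fewer than $Nb$ observations exceed $\VAR_{1-p}(X)$.
Each observation does so with probability at most $p$, so Chernoff's bound gives $\P(\mathcal B^c)\le e^{-N\kl(b,p)}=e^{-N\kappa}$.
On $\mathcal B$, \eqref{eq:j} shows that every admissible dominated scenario has $t\le Y_j\le q+\Delta$.
Lemmas \ref{lem:regular} and \ref{lem:irregular} now show that, on $\mathcal A_\tau\cap\mathcal A_r\cap\mathcal B$, all such scenarios satisfy
\begin{equation}\label{eq:all.scenarios}
V-\ES_\alpha(X)\le\min\Big\{r\sigma,\ \tau\sigma+\frac{\tau\Delta}{\sqrt\alpha}\Big\}.
\end{equation}
Hence \eqref{eq:main} holds on $\{C^*\le N\kappa\}\cap\mathcal A_\tau\cap\mathcal A_r\cap\mathcal B$.
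By Lemma \ref{lem:cost}, the complement has probability at most $(1+2N\kappa+3)e^{-N\kappa}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
Lemma \ref{lem:elementary} gives $p\ge\alpha(1-2\eps/\sqrt\alpha)\ge\alpha/2$.
Since $(1-y)^{-1/2}\le1+y$ on $[0,\frac12]$, we obtain $r\le2\eps(1+2\eps/\sqrt\alpha)$ and $\tau\le\eps(1+\eps^2/\alpha)$. This proves (i).
For (ii), note in addition that $\Delta\le L(\alpha-p)\le2L\eps\sqrt\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adversarial}]
We may assume that $\omega<N\kappa$. Let $\widetilde Y_i$ be the $(i+k)$-th largest reported value.
Since at most $k$ values were changed, $\widetilde Y_i\le Y_i$, and $\widetilde Y_i\ge Y_{i+2k}$ whenever $i+2k\le N$.
All scenarios used by $\widehat S_{N,k}$ are thus dominated, so they satisfy \eqref{eq:all.scenarios} on $\mathcal A_\tau\cap\mathcal A_r\cap\mathcal B$.
In view of Lemma \ref{lem:cost}, it suffices to find one of them with $V\ge\ES_\alpha(X)-\tau\sigma$ on the event $\{C^*\le N\kappa-\omega\}$. On that event, $1\le K<N$.

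\emph{Step 1:} Let $j:=(K-2k)_+$. For $1\le i\le j$, put $\pi(i):=i$ if $\widetilde Y_i\ge y^*$, and $\pi(i):=i+2k$ otherwise.
The first case occurs on an initial segment of indices, so $\pi$ is an injection into $\{1,\dots,K\}$. Moreover,
\[
|\widetilde Y_i-y^*|\le|Y_{\pi(i)}-y^*|\qquad\text{and}\qquad\widetilde Y_i\ge Y_K\ge q .
\]
Give the weight $w^*_{\pi(i)}$ to $\widetilde Y_i$ and the remaining mass to $y^*$.
If $j\ge1$, this is a scenario, and \eqref{eq:wstar} and Lemma \ref{lem:value} show that its value is at least $\ES_\alpha(X)-\tau\sigma$.
Let $C$ be its cost, interpreted as $N\kl(0,\alpha)$ if $j=0$.
It remains to prove that $C\le C^*+\omega$. This gives admissibility, and it also excludes $j=0$.

\emph{Step 2:} Let $R^*$ be the completed weight vector of the scenario from the proof of Theorem \ref{thm:main}, and put $a_i:=NR_i^*$.
Let $I$ consist of the at most $2k$ indices in $\{1,\dots,K\}$ outside the range of $\pi$.
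With $\psi(n):=n\log\frac n{N(1-\alpha)}$, formula \eqref{eq:cost} gives
\[
C-C^*=\sum_{i\in I}\log a_i+\psi(N-j)-\psi(N-K).
\]
Since $\psi'\le1+\log2$ on $(0,N]$, the last difference is at most $2k(1+\log2)$.

Because $\sum_{i=1}^Na_i\le N$, the non-negative numbers $a_i-1-\log a_i$, $1\le i\le N$, sum to at most $C^*\le N\kappa$.
For all $a,\lambda>0$,
\[
\log a\le\lambda(a-1-\log a)+\log(1+1/\lambda),
\]
as one checks at $a=1+1/\lambda$, where the left side minus the right side is largest.
Choosing $\lambda=2k/(N\kappa)$, we obtain
\[
\sum_{i\in I}\log a_i\le2k+2k\log\Big(1+\frac{N\kappa}{2k}\Big).
\]
The two bounds add up to $\omega$.
\end{proof}

\section{On the optimality of the constants}\label{sec:optimality}

If $X$ is Bernoulli with success probability $a$, then $q=0$ for $a\le\alpha$ and $q=1$ for $a>\alpha$. Therefore
\begin{equation}\label{eq:bernoulli}
\big(\ES_\alpha(X),\sigma\big)=
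\begin{cases}
\big(a/\alpha,\ \sqrt{a(1-a)}/\alpha\big)&\text{if }a\le\alpha,\\
(1,0)&\text{if }a>\alpha .
\end{cases}
\end{equation}

\subsection{The exact exponent without regularity}

\begin{proposition}\label{prop:exponent}
For every $N\ge1$, every $0<\eps<\eps_\alpha$ and every estimator $\widehat R_N$,
\[
\sup_X\P\big(|\widehat R_N-\ES_\alpha(X)|>r\sigma\big)\ge\frac18\exp\Big(-\frac{N\eps^2}2-2\sqrt N\eps\Big),
\]
where the supremum is over Bernoulli losses.
\end{proposition}

\begin{proof}
Let $P_a$ be the law of $N$ independent Bernoulli variables with parameter $a$, and take $p'<p$ and $\alpha'>\alpha$.
By \eqref{eq:bernoulli} and \eqref{eq:r.tau}, an estimate within $r\sigma$ of the truth must be smaller than $1$ for the parameter $p'$, and equal to $1$ for the parameter $\alpha'$.
The two failure probabilities thus sum to at least $\sum_{x\in\{0,1\}^N}\min\{P_{p'}(x),P_{\alpha'}(x)\}$.
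Letting $p'\uparrow p$ and $\alpha'\downarrow\alpha$, we see that the supremum is at least $\frac12\sum_x\min\{P_p(x),P_\alpha(x)\}$.

Let $Z=Z(x)$ be the number of ones in $x$. By \eqref{eq:bp},
\[
\frac{P_p(x)}{P_b(x)}=e^{-N\kappa+\ell_1(Nb-Z)},\qquad
\frac{P_\alpha(x)}{P_b(x)}=e^{-N\kappa-\ell_2(Nb-Z)} .
\]
Greenberg and Mohri \cite{GM} proved that a binomial variable with parameters $N$ and $a>1/N$ is at least its mean with probability greater than $\frac14$.
Applied to $N-Z$, this gives $\zeta:=P_b(Z\le Nb)\ge\frac14$ for $N\ge2$. For $N=1$ we have $\zeta=1-b>\frac12$.
Furthermore, by Lemma \ref{lem:elementary},
\[
\ell_2\,\E_b[(Nb-Z)_+]\le\tfrac12\ell_2\sqrt{Nb(1-b)}\le\tfrac12\sqrt N\eps .
\]
Restricting the sum to $\{Z\le Nb\}$ and applying Jensen's inequality conditionally on that event, we conclude that
\[
\sum_x\min\{P_p(x),P_\alpha(x)\}
\ge\zeta\exp\Big(-N\kappa-\frac{\sqrt N\eps}{2\zeta}\Big)
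\ge\frac14e^{-N\kappa-2\sqrt N\eps}.\qedhere
\]
\end{proof}

\begin{remark}
The lower bound does not depend on atoms or on $\sigma$ being zero. Adding a small independent Gaussian variable to the losses with parameters $p'$ and $\alpha'$ changes $\ES_\alpha$ and $\sigma$ arbitrarily little, and it cannot increase the total variation distance between the samples. The proposition therefore also holds for the supremum over losses with a smooth positive density.

The range of $\eps$ in Theorem \ref{thm:main} is also maximal. Taking $p'=0$ in the proof shows that no multiple of $\sigma$ can be guaranteed with a failure probability below $\frac12(1-\alpha)^N=\frac12\exp(-N\eps_\alpha^2/2)$.
\end{remark}

\subsection{When the second order term is needed}

Corollary \ref{cor:explicit} shows that the hypothesis of the next proposition is satisfied for $c_1>2$, $c_2=0$, and also for $c_1>1$, $c_2>2$.

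\begin{proposition}\label{prop:tradeoff}
Fix $\alpha\in(0,\frac12]$ and $c_1,c_2\ge0$. Suppose that for every sufficiently small $\eps$ there are estimators $(\widehat R_N)_{N\ge1}$ such that
\[
\limsup_{N\to\infty}\frac1N\log\P\big(|\widehat R_N-\ES_\alpha(X)|>c_1\eps\sigma+c_2L\eps^2\big)\le-\frac{\eps^2}2
\]
for all $L\ge0$ and all bounded $X$ whose quantile function is $L$-Lipschitz on $(1-2\alpha,1-\frac\alpha2]$. Then
\[
c_1\ge1\qquad\text{and}\qquad c_2\ge\frac{1-\alpha}4\,(2-c_1)_+^2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1:} Let $P$ be the law of such a loss and let $E_N$ be its failure event. Suppose that a law $Q$ has relative entropy $\mathrm{KL}(Q\|P)<c$ for some $c<\eps^2/2$. By the law of large numbers and the hypothesis,
\[
Q^N(E_N)\le Q^N\Big(\log\frac{dQ^N}{dP^N}>Nc\Big)+e^{Nc}P^N(E_N)\longrightarrow0 .
\]
If the same $Q$ works for two laws, their closed intervals $\ES_\alpha\pm(c_1\eps\sigma+c_2L\eps^2)$ must therefore intersect.
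In what follows, $\theta\in(0,1)$ is fixed and $o(1)$ refers to $\eps\to0$.

\emph{Step 2:} Put $a:=\alpha/4$ and $d:=\theta\eps\sqrt{a(1-a)}$. Consider the Bernoulli laws with parameters $a\pm d$, for which we may take $L=0$ when $\eps$ is small.
Since $\kl(a,a\pm d)=(1+o(1))\theta^2\eps^2/2$, Step 1 and \eqref{eq:bernoulli} give
\[
2d\le(2+o(1))\,c_1\eps\sqrt{a(1-a)} .
\]
Thus $c_1\ge\theta$, and hence $c_1\ge1$.

\emph{Step 3:} Suppose that $c_1<2$. Put $h:=1-c_1/2\in(0,\frac12]$ and $D:=2\theta\eps\sqrt{\alpha(1-\alpha)}$, and define
\[
\nu_a:=a\,\delta_1+hD\,\mathrm{Unif}(0,1)+(1-a-hD)\,\delta_0,\qquad a\in[\alpha-D,\alpha].
\]
The quantile function of $\nu_a$ is Lipschitz on $(0,1)$ with $L=1/(hD)$. For $a\in\{\alpha-D,\alpha\}$,
\[
\mathrm{KL}(\nu_{\alpha-D/2}\|\nu_a)=(1+o(1))\frac{D^2}{8\alpha(1-\alpha)}=(1+o(1))\frac{\theta^2\eps^2}2 .
\]
Under $\nu_\alpha$ we have $\ES_\alpha=1$ and $\sigma=0$.
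Under $\nu_{\alpha-D}$ we have $q=0$, $\ES_\alpha=1-(1-\frac h2)D/\alpha$ and $\sigma=(1+o(1))\sqrt{(1-\alpha)/\alpha}$.
Step 1 yields
\[
\Big(1-\frac h2\Big)\frac D\alpha\le(1+o(1))\,c_1\eps\sqrt{\frac{1-\alpha}\alpha}+\frac{2c_2\eps^2}{hD}.
\]
Divide by $\eps\sqrt{(1-\alpha)/\alpha}$, and let first $\eps\to0$ and then $\theta\to1$. We obtain $2-h\le c_1+c_2/(h(1-\alpha))$, which is $c_2\ge(1-\alpha)h^2$.
\end{proof}

\end{document}
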